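# The limits of informative conformal selection when only marginal coverage is trusted

Claude

*Autonomous unpublished manuscript*

**Abstract.** The InfoSP procedure of Gazin, Heller, Marandon and Roquain selects informative conformal prediction sets while controlling the false coverage rate (FCR). More powerful procedures exist in the iid model, but InfoSP remains valid under every distribution shift that preserves marginal coverage. We ask how far any procedure with this property can improve on it. The answer depends on a Helly-type number $h$ of the collection of informative sets. Under a shape condition on the law of the adjusted $p$-values, no such procedure at level $\alpha$ asymptotically selects more examples than InfoSP at level $h\alpha$. When $h=1$, as for excluding null values, InfoSP is then asymptotically optimal and its sets cannot be shrunk. A new randomized procedure shows that the factor $h$ cannot be lowered, either for any monotone collection in classification or for length-restricted intervals. For the latter, with residual scores and under monotone density and slope conditions, we find the exact optimal selection rate. It is attained by shifting the intervals at random.

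## 1 Introduction

Conformal inference turns any predictor into prediction sets with finite sample marginal coverage (Vovk et al., 2005). In its split version, we observe a calibration sample $(X_j,Y_j)$, $j\in[n]$, and the covariates of a test sample $(X_{n+i},Y_{n+i})$, $i\in[m]$. The outcome lies in $\mathcal Y=[K]$ (classification) or $\mathcal Y=\mathbb R$ (regression).

An analyst often has use only for sets in a given collection $\mathcal I$ of *informative* sets. A procedure then outputs a selection $\mathcal S\subset[m]$ and sets $\mathcal C_{n+i}\in\mathcal I$, $i\in\mathcal S$, and should ensure
$$
\mathrm{FCR}=\mathbb E\left[\frac{\sum_{i\in\mathcal S}\mathbf 1\{Y_{n+i}\notin\mathcal C_{n+i}\}}{1\vee|\mathcal S|}\right]\le\alpha .
$$
Gazin et al. (2025) achieve this with InfoSP. It finds the largest $r$ such that $r$ test examples have an informative conformal set at level $\alpha r/m$, and reports those sets.

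The factor $r/m$ protects against all coverage errors falling on the selected examples. In the iid model, one can often avoid it by looking at where the errors fall in the calibration sample. This is how the second procedure of Gazin et al., InfoSCOP, and later proposals gain power. That information is unreliable if the errors may move between calibration and test. It is unavailable if the user receives only a calibrated predictor. We study what can be done without it.

Call a procedure *robust* if it controls the FCR for all calibration and test laws under which the conformal sets keep their marginal coverage at all levels. A robust procedure may use the observed data in any way and may report any informative sets. Its possible gain over InfoSP is governed by the *witness number* $h$ of $\mathcal I$, defined in § 2.2.

**Example 1.1** (Witness numbers).

| Informative sets | $h$ |
|---|---|
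| Excluding null classes or a null range | $1$ |
| Length-restricted intervals | $2$ |
| At most $k_0$ labels, $1\le k_0<K$ | $k_0$ |
| Non-trivial label sets (different from $[K]$) | $K-1$ |

Our contributions are as follows. First, we introduce a family of robust procedures, InfoLP (informative lottery prediction sets), which contains InfoSP (Theorem 3.1).

Second, we bound the number of selections of every robust procedure, for all $n$ and $m$ (Theorem 3.2). Under a shape condition, the limiting selection rate at level $\alpha$ is at most that of InfoSP at level $h\alpha$. If in addition $h=1$, a robust procedure that matches the rate of InfoSP must essentially report supersets of the InfoSP sets (Theorem 3.4).

Third, the factor $h$ cannot be lowered, for length restriction (Corollary 4.3) or for any monotone collection in classification (Theorem 5.1). Thus InfoSP can be improved, with no loss of robustness, whenever $h\ge2$.

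Finally, we find the exact optimum for length restriction, under monotone density conditions and a slope condition (Theorem 4.2). In an example with Laplace noise and $\alpha=0.1$, InfoSP selects 29.6% of the test sample in the limit. InfoLP selects 47.0%, and no robust procedure does better.

### 1.1 Relation to previous work

InfoSP combines the procedure of Benjamini and Hochberg (1995) with the adjustment of Benjamini and Yekutieli (2005). Gazin et al. (2025) ask for an optimality theory. Solomon et al. (2026) derive the optimal oracle policy in the iid model and calibrate it. Li et al. (2026) improve on InfoSP in that model through trust scores. Both papers evaluate the errors of a selection policy on labeled calibration examples. To our knowledge, no bound was available on what can be achieved without relying on such an evaluation.

Shifts constrained through the score distribution appear in Cauchois et al. (2024). Worst-case decisions based on a coverage guarantee are studied by Kiyani et al. (2025) and Wang and Dobriban (2026), without FCR control. InfoLP borrows from fuzzy confidence sets (Geyer and Meeden, 2005) and stochastic rounding (Xu and Ramdas, 2023). Its validity proof adapts the leave-one-out argument of Gazin et al. and a lemma of Blanchard and Roquain (2008).

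Our least favorable law for length restriction uses a quantile aggregation theorem of Blanchet et al. (2020), which rests on joint mixability (Wang and Wang, 2016). The piecewise linear functions in that proof are those of Embrechts and Puccetti (2006). What we add is their realization as random prediction intervals.

## 2 Preliminaries

### 2.1 Conformal prediction sets

Covariates lie in $\mathbb R^d$. A point predictor $\mu$ and a score $S_y(x)$ are fixed and measurable. Ties between scores are allowed. The following assumption is in force throughout.

**Assumption 1.** One of the following holds.

- *Classification.* We have $S_y(x)\ge0$ and $S_{\mu(x)}(x)=0$. The collection $\mathcal I$ is nonempty and monotone, that is, closed under taking subsets.
- *Regression.* We have $S_y(x)=|y-\mu(x)|/\sigma(x)$ with $\sigma>0$. The collection $\mathcal I$ consists either of the intervals disjoint from a given closed interval $\mathcal Y_0$, or of the intervals of length at most $2\lambda$, for a given $\lambda>0$.

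Any nonnegative classification score takes this form once its smallest value at each $x$ is reset to zero. This rules out empty conformal sets.

Write $S_j=S_{Y_j}(X_j)$. The conformal $p$-values and sets are
$$
p_i^{(y)}=\widehat F(S_y(X_{n+i})),\qquad \widehat F(s)=\frac{1+\sum_{j\le n}\mathbf 1\{S_j\ge s\}}{n+1},\qquad \mathcal C^t_{n+i}=\{y:p_i^{(y)}>t\}.
$$

### 2.2 The witness number

**Definition 1.** The *witness number* of $\mathcal I$ is the smallest integer $h\ge1$ with the following property. For every $A\notin\mathcal I$ (a label set or a compact interval) and every $z_0\in A$, there are $z_1,\dots,z_h\in A$, not necessarily distinct, such that no member of $\mathcal I$ contains $\{z_0,\dots,z_h\}$.

In Example 1.1, the witnesses are one null value, the two endpoints of $A$, or $k_0$ labels other than $z_0$.

**Remark 2.1.** In classification, $h=1$ exactly when $\mathcal I$ consists of the subsets of some disjoint cells. These are the localizing collections of Weinstein and Ramdas (2020). For such a collection, a label outside the cell of $z_0$ is a witness, and any label will do if $z_0$ lies in no cell. Conversely, if $h=1$, then $N(z)=\{y:\{y,z\}\in\mathcal I\}$ belongs to $\mathcal I$. Hence $y\in N(z)$ implies $N(z)\subset N(y)$, and equality follows by symmetry.

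### 2.3 Aim: optimal selection among robust procedures

Let the two samples be independent and iid, with calibration law $P_0$ and test law $P_1$. We call $(P_0,P_1)$ *dominated* if
$$
P_1(S_Y(X)\ge s)\le P_0(S_Y(X)\ge s)\quad\text{for all } s.
$$
This is the condition under which $\mathcal C^t_{n+i}$ has coverage at least $1-t$ for all $t$ and $n$.

**Definition 2.** A possibly randomized procedure reporting sets in $\mathcal I$ is *robust at level $\alpha$* if its FCR is at most $\alpha$ for every dominated pair.

We measure power in the absence of shift, that is, when $P_0=P_1=P$. A sequence of procedures *attains* the rate $\gamma$ at $P$ if $|\mathcal S|/m\ge\gamma-o_P(1)$ as $n,m\to\infty$. Let $\gamma^*(\alpha)$ be the supremum of the rates attained by procedures that are robust at level $\alpha$. These procedures may be tailored to $P$.

To describe the rate of InfoSP, put $F(s)=P(S_Y(X)\ge s)$ and
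$$
u^{(y)}(x)=F(S_y(x)),\qquad q(x)=\inf\big\{t\in[0,1]:\{y:u^{(y)}(x)>t\}\in\mathcal I\big\}.
$$
Thus $q$ is the population version of the $\mathcal I$-adjusted $p$-value of Gazin et al. Let $G$ be the distribution function of $q(X)$, and set
$$
t_\alpha=\max\{t\in[0,1]:t\le\alpha G(t)\},\qquad \gamma_{\rm SP}(\alpha)=G(t_\alpha)=t_\alpha/\alpha. \tag{1}
$$
InfoSP selects a fraction at most $\gamma_{\rm SP}(\alpha)+o_P(1)$. It attains this rate if $t_\alpha>0$ and $G'(t_\alpha)<1/\alpha$ (Lemma B.1).

## 3 Main results

### 3.1 Informative lottery prediction sets (InfoLP)

InfoSP may omit an outcome when its $p$-value is below a threshold. We instead let the $p$-value bound the *probability* of omitting it, and then choose how the omissions of different outcomes depend on each other.

A *profile* is a nonincreasing function $f:[0,\infty)\to[0,1]$ with $\int f\le1$. A *lottery* for example $i$ is a sub-probability measure $\nu$ on the members of $\mathcal I$ that contain $\mu(X_{n+i})$. For $t>0$, it is *$t$-feasible* if
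$$
\nu(\{C:y\notin C\})\le f(p_i^{(y)}/t)\quad\text{for all }y\in\mathcal Y. \tag{2}
$$
Let $\phi_i(t)$ be the largest total mass of a $t$-feasible lottery, and let $\phi_i(0)=0$. This quantity is nondecreasing in $t$ and nonincreasing in the $p$-values.

The maximum is the value of a finite linear program, so it is attained by a measurable choice of lottery. This is clear in classification. For excluding a range, only the half-line containing the prediction is needed. For length restriction, an interval matters only through which of the points $\mu(X_{n+i})\pm\sigma(X_{n+i})S_j$, $j\in[n]$, it contains.

**Definition 3.** InfoLP with profile $f$ is the following procedure.

1. Draw independent uniform variables $V_1,\dots,V_m$ on $(0,1)$.
2. Let $R$ be the largest $r\in\{0,\dots,m\}$ such that $\#\{i:V_i\le\phi_i(\alpha r/m)\}\ge r$. Select $\mathcal S=\{i:V_i\le\phi_i(\alpha R/m)\}$.
3. For $i\in\mathcal S$, draw $\mathcal C_{n+i}$ from an $(\alpha R/m)$-feasible lottery of maximal mass, normalized to a probability.

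Maximality of $R$ gives $|\mathcal S|=R$. For $f=\mathbf 1_{[0,1]}$ we have $\phi_i(t)=\mathbf 1\{\mathcal C^t_{n+i}\in\mathcal I\}$, and choosing the point mass at $\mathcal C^t_{n+i}$ recovers InfoSP.

**Theorem 3.1.** *Under Assumption 1, for all $n$, $m$ and every profile, InfoLP is robust at level $\alpha$. In particular, so is InfoSP.*

The proof is in § A.1.

### 3.2 A bound for all robust procedures

**Theorem 3.2.** *Under Assumption 1, fix $P$ and $0<\eta\le1/(h+1)$, and let*
$$
\Lambda(\eta)=\sup_{t\in[0,1]}\{\eta G(t)-t/h\}.
$$
*For all $n$, $m$ and $\gamma>0$, every procedure that is robust at level $\alpha$ satisfies, under $P$,*
$$
\mathbb P(|\mathcal S|\ge\gamma m)\le\frac{\alpha+\Lambda(\eta)/\gamma}{\eta}. \tag{3}
$$
*In particular, $\gamma^*(\alpha)\le\Lambda(\eta)/(\eta-\alpha)$ if $\eta>\alpha$.*

The proof (§ A.2) moves the coverage errors onto the witnesses without changing the law of the observed data. To compare the bound with InfoSP, we use a shape condition.

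**Assumption 2.** We have $(h+1)\alpha<1$ and $t_{h\alpha}>0$. The function $G$ is differentiable at $t_{h\alpha}$, with $1+1/h<G'(t_{h\alpha})<1/(h\alpha)$. Elsewhere on $[0,1]$, it lies strictly below its tangent at that point.

If $G$ is strictly concave and differentiable, the tangent condition and the upper bound on the slope are automatic. For instance, $G(t)=t^\xi$ satisfies the assumption when $(h+1)\alpha<\xi<1$.

**Corollary 3.3.** *Suppose that Assumption 1 holds.*

*(i) Under Assumption 2, $\gamma^*(\alpha)\le\gamma_{\rm SP}(h\alpha)$.*

*(ii) If $G$ is concave on $[0,1]$ and $(h+1)\alpha<1$, then $\gamma^*(\alpha)\le\gamma_{\rm SP}(h\alpha)/(1-(h+1)\alpha)$.*

*Proof.* For (i), take $\eta=1/(hG'(t_{h\alpha}))$. The supremum defining $\Lambda(\eta)$ is reached at $t_{h\alpha}$ and equals $(\eta-\alpha)\gamma_{\rm SP}(h\alpha)$.

For (ii), let $t\in(t_{h\alpha},1)$ and let $d$ be a supergradient of $G$ at $t$. Then $d\le G(t)/t<1/(h\alpha)$. If $d\ge1+1/h$, the choice $\eta=1/(hd)>\alpha$ gives $\Lambda(\eta)=\eta G(t)-t/h\le(\eta-\alpha)G(t)$. Otherwise, take $\eta=1/(h+1)$. The function $s\mapsto\eta G(s)-s/h$ is then nonincreasing on $[t,1]$, so $\Lambda(\eta)\le\eta G(t)$. In both cases $\gamma^*(\alpha)\le G(t)/(1-(h+1)\alpha)$. Let $t\downarrow t_{h\alpha}$. ∎

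When $h=1$, the reported sets cannot be improved either.

**Theorem 3.4.** *Suppose that $h=1$ and that Assumptions 1 and 2 hold. Then $\gamma^*(\alpha)=\gamma_{\rm SP}(\alpha)$, and InfoSP attains this rate. Moreover, every sequence of procedures that is robust at level $\alpha$ and attains this rate satisfies, for each $\delta>0$,*
$$
\#\{i\in\mathcal S:\ \mathcal C^{t_\alpha+\delta}_{n+i}\not\subset\mathcal C_{n+i}\}=o_P(m).
$$

The proof is in § A.3. The level $\alpha|\mathcal S|/m$ used by InfoSP converges to $t_\alpha$. In this sense the Benjamini–Yekutieli adjustment is necessary, however far below $\alpha$ the FCR at $P$ may be.

## 4 Application to regression

### 4.1 Procedures that see only the calibration scores

In regression, our bounds also apply within the iid model to users who receive only a calibrated predictor.

**Proposition 4.1.** *In the regression setting of Assumption 1, suppose that a procedure uses the calibration sample only through $S_1,\dots,S_n$, and reports informative intervals containing $\mu(X_{n+i})$. If its FCR is at most $\alpha$ for every iid law, then it is robust at level $\alpha$.*

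*Proof.* Let $(P_0,P_1)$ be dominated. Couple $(X,Y)\sim P_1$ with a variable $S^*\ge S_Y(X)$ having the calibration score law. Move $Y$ away from $\mu(X)$ to a point $Y^*$ of score $S^*$. In the iid model with the law of $(X,Y^*)$, the inputs of the procedure have the same law as under $(P_0,P_1)$. An interval that contains $\mu(X)$ and misses $Y$ also misses $Y^*$. ∎

For excluding a range, Theorem 3.4 therefore shows that InfoSP is asymptotically optimal among such procedures under Assumption 2.

### 4.2 Length-restricted prediction intervals

Let $\mathcal I$ be the intervals of length at most $2\lambda$, and write $H=H(X)=\lambda/\sigma(X)$. For $\ell\ge0$ and $\kappa>0$, put
$$
\varphi=\min\{1,\,2(H-\ell)_+/\kappa\}.
$$
The *shift lottery* is the image of Lebesgue measure on $[0,\varphi]$ under
$$
v\mapsto\big[\mu-\sigma(\ell+\kappa v),\ \mu+\sigma(\ell+\kappa(\varphi-v))\big].
$$
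When $\varphi>0$, these intervals have length $\sigma(2\ell+\kappa\varphi)\le2\lambda$. For each $y$, the mass of the intervals missing $y$ is at most
$$
\mathrm{Leb}\{v\in[0,1]:\ell+\kappa v<S_y(X)\}. \tag{4}
$$
The error budget and the selection probability $\mathbb E\varphi$ of this lottery are thus
$$
T(\ell,\kappa)=\int_0^1F(\ell+\kappa v)\,dv,\qquad \Gamma(\ell,\kappa)=\int_0^1P(H>\ell+\kappa v/2)\,dv.
$$
InfoSP corresponds to $\kappa\to0$. The gain comes from the factor $1/2$ in $\Gamma$: the interval is long on one side exactly when it is short on the other.

For a finite mixture of shift lotteries, $T$ and $\Gamma$ are the corresponding averages. Let $G^\sharp(t)$ be the supremum of $\Gamma$ over the mixtures with $T\le t$, with $\sup\emptyset=0$. This function is concave and nondecreasing. Define $t^\sharp_\alpha$ and $\gamma^\sharp(\alpha)$ as in (1), with $G^\sharp$ in place of $G$.

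**Theorem 4.2.** *Consider length restriction under Assumption 1, and let $\alpha<1/2$. There is a data-driven version of InfoLP, robust at level $\alpha$, such that the following holds for every $P$ with $T(\ell,\kappa)<\alpha\Gamma(\ell,\kappa)$ for some $(\ell,\kappa)$.*

*(i) The procedure attains $\gamma^\sharp(\alpha)$.*

*(ii) Suppose that the score has a nonincreasing density on $[0,\infty)$, and that $H$ has a nondecreasing density on its support, a bounded interval. Then (3) holds for $0<\eta\le1/2$ with $\Lambda(\eta)$ replaced by $\sup_t\{\eta G^\sharp(t)-t\}$. Consequently,*
$$
\gamma^\sharp(\alpha)\le\gamma^*(\alpha)\le\frac{\gamma^\sharp(\alpha)}{1-2\alpha}.
$$
*If moreover the left derivative of $G^\sharp$ at $t^\sharp_\alpha$ is at least $2$, then $\gamma^*(\alpha)=\gamma^\sharp(\alpha)$.*

The proof is in § A.4. In the next result, proved in § A.5, *Laplace noise* means that $(Y-\mu(X))/\sigma(X)$ is standard Laplace and independent of $X$.

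**Corollary 4.3.** *Consider length restriction under Assumption 1, and let $\alpha\le1/4$.*

*(i) Suppose that the score and $H$ have densities, continuous and positive at a point $s$ with $F(s)=t_\alpha>0$. Then $\gamma^*(\alpha)>\gamma_{\rm SP}(\alpha)$.*

*(ii) For every $0<\rho<2$, there is a law with Laplace noise that satisfies Assumption 2 and has $\gamma^*(\alpha)\ge\gamma_{\rm SP}(\rho\alpha)$.*

*(iii) Suppose that the noise is Laplace and that $H$ is uniform on $[0,L]$. Put*
$$
\rho^*=\max_{\kappa>0}\frac{\kappa e^{-\kappa/4}}{1-e^{-\kappa}}\approx1.505 .
$$
*If $1<L\,\gamma_{\rm SP}(\rho^*\alpha)\le1/(2\alpha)$, then $\gamma^*(\alpha)=\gamma_{\rm SP}(\rho^*\alpha)$.*

By (i), InfoSP is strictly suboptimal in ordinary smooth models, even when $\mu$ and $\sigma$ are correctly specified. In (iii), $G(t)=1+(\log t)/L$ on $[e^{-L},1]$. Solving (1) with $L=5$ and $\alpha=0.1$ gives $\gamma_{\rm SP}(\alpha)\approx0.296$ and $\gamma^*(\alpha)\approx0.470$.

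**Remark 4.1.** In that example, InfoSCOP with initial selection $\{H\ge2.5\}$ attains the rate $0.5$, because $e^{-2.5}<0.1$. Hence it is not robust. Our bounds do not apply to procedures that use the calibration covariates and are valid only in the iid model.

## 5 Application to classification

The bound of Corollary 3.3 (i) is attained for every monotone collection. Theorem 3.4 covers $h=1$, and the next result covers the other cases.

**Theorem 5.1.** *Let $\mathcal I$ be a monotone collection of label sets with $h\ge2$. Let $0<\alpha<1/(h+1)$, $0<\alpha'<h\alpha$ and $\gamma\in(0,1)$. There is a law $P$ such that, for the oracle score $1-P(Y=y\mid X=x)$ with its smallest value reset to zero, $G$ is concave, Assumption 2 holds, and*
$$
\gamma^*(\alpha)=\gamma_{\rm SP}(h\alpha)=\gamma,\qquad\gamma_{\rm SP}(\alpha')=0.
$$
*Under this law, InfoSP makes the same selection without the reset.*

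The proof is in § A.6. In the example, $h$ labels are equally unlikely. InfoSP must omit all of them, whereas a lottery omits one at random.

For non-trivial classification with $K\ge3$ and $\alpha<1/K$, we may take $\alpha'=\alpha$. Then InfoSP with oracle scores selects $o_P(m)$ examples, while InfoLP can select any fixed fraction below one. Gazin et al. asked whether InfoSP with oracle scores is optimal for $K>2$. The iid optimum is now known from Solomon et al. (2026). Theorem 5.1 shows that InfoSP fails to be optimal even among robust procedures.

## 6 Conclusion and discussion

When only marginal coverage is trusted, and under Assumption 2, the largest asymptotic improvement on InfoSP is a factor $h$ in the nominal level. There is no improvement for exclusion constraints. For size constraints with $h\ge2$, there is a gain from randomizing which outcomes are omitted.

We have measured power by the number of selections, and treated set sizes only for $h=1$. The optimal resolution-adjusted power for $h\ge2$ remains open. So do the exact rate for length restriction without monotone densities, and the analogous questions for class-calibrated $p$-values.

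## A Proofs

Throughout, $\Delta_n=\sup_s|\widehat F(s)-F(s)|$. It tends to zero under $P$ by the Glivenko–Cantelli theorem.

### A.1 Proof of Theorem 3.1

Fix $i$, and let $R_i$ be the largest $r\in[m]$ such that $1+\#\{j\ne i:V_j\le\phi_j(\alpha r/m)\}\ge r$. Then $R\le R_i$, so $i\in\mathcal S$ implies $V_i\le\phi_i(\alpha R_i/m)$. Conversely, this inequality implies $R=R_i$ and $i\in\mathcal S$. Integrating over $V_i$ and the draw of $\mathcal C_{n+i}$, and using (2), gives
$$
\mathrm{FCR}\le\sum_{i=1}^m\mathbb E\left[\frac{f(mp_i/(\alpha R_i))}{R_i}\right],\qquad p_i=p_i^{(Y_{n+i})}.
$$
Let $w(v)=\sup\{z:f(z)>v\}$, with $\sup\emptyset=0$. Then $f(z)\le\int_0^1\mathbf 1\{z\le w(v)\}\,dv$ and $\int_0^1w=\int f\le1$. It therefore suffices to prove
$$
\mathbb E[\mathbf 1\{p_i\le cR_i\}/R_i]\le c\quad\text{for all }c\ge0, \tag{5}
$$
and to apply this with $c=\alpha w(v)/m$.

By domination, there is a variable $S^*\ge S_{n+i}$ that has the calibration score law and is independent of the other examples and of the $V_j$. Sort $S_1,\dots,S_n,S^*$ in decreasing order, breaking ties at random, and let $J$ be the position of $S^*$. Then $p_i\ge J/(n+1)$.

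Condition on the sorted values and on $(X_{n+j},V_j)_{j\ne i}$. The position $J$ is uniform on $[n+1]$, and the calibration scores are obtained by deleting the $J$-th value. As $J$ increases, the $p$-values of the other test examples can only increase. Hence $R_i=r(J)$ for a nonincreasing function $r$.

The set $\{j:j\le c(n+1)r(j)\}$ is thus empty or of the form $[j_0]$. In the second case, the conditional expectation in (5) is at most $j_0/((n+1)r(j_0))\le c$. ∎

### A.2 Proof of Theorem 3.2

All our impossibility results use the following lemma.

**Lemma A.1.** *Let $(P,P_1)$ be dominated, with the same covariate law. Suppose that for almost every $x$ and all $C\in\mathcal I$,*
$$
P_1(Y\notin C\mid X=x)\ge\eta(1-g(x))+D(x,C),
$$
*where $0\le g\le1$, $\mathbb Eg(X)=a$ and $D\ge0$. Then every procedure that is robust at level $\alpha$ satisfies, under $P$ and for all $\gamma>0$,*
$$
\alpha\ge\eta\Big(\mathbb P(|\mathcal S|\ge\gamma m)-\frac a\gamma\Big)+\frac1m\mathbb E\sum_{i\in\mathcal S}D(X_{n+i},\mathcal C_{n+i}).
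$$

*Proof.* The observed data have the same law under $(P,P)$ and $(P,P_1)$. Compute the FCR under $(P,P_1)$ by conditioning on these data and on the output. The term in $D$ gives the second summand, because $1\vee|\mathcal S|\le m$. The other term is nonnegative. On $\{|\mathcal S|\ge\gamma m\}$, it is at least $\eta\big(1-\sum_{i\le m}g(X_{n+i})/(\gamma m)\big)$. Take expectations. ∎

Put $a=\Lambda(\eta)/\eta\in[G(0),1]$. By the definition of $\Lambda$,
$$
h\eta\,(G(t)-a)_+\le t\quad\text{for all }t\ge0. \tag{6}
$$
Let $g(x)$ equal one when $q(x)$ is below an $a$-quantile of $G$, and zero when it is above. At the quantile, give $g$ a constant value that makes $\mathbb Eg(X)=a$. Then
$$
\mathbb E[(1-g(X))\mathbf 1\{q(X)\le t\}]=(G(t)-a)_+ . \tag{7}
$$
Since $a\ge G(0)$, we may take $g=1$ on $\{q=0\}$.

Fix $\theta\in(1/2,1)$. If $q(x)>0$, the set $A(x)=\{y:u^{(y)}(x)\ge\theta q(x)\}$ is not in $\mathcal I$. It contains $\mu(x)$, because $u^{(\mu(x))}(x)=1$. In regression it is a compact interval, because $F$ is left-continuous and tends to zero.

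Let $z_1(x),\dots,z_h(x)$ be witnesses for $A(x)$ and $z_0=\mu(x)$. They can be chosen measurably. In classification there are finitely many cases. In regression, take the endpoints of $A(x)$, or the point of $\mathcal Y_0$ nearest to $\mu(x)$.

Define $P_1$ by keeping the covariate law, putting conditional mass $\theta\eta(1-g(x))$ on each $z_j(x)$, and putting the rest on $\mu(x)$. For $t<1$, (6) and (7) give
$$
P_1(u^{(Y)}(X)\le t)\le h\theta\eta\,(G(t/\theta)-a)_+\le t. \tag{8}
$$
Hence $P_1(S_Y(X)\ge s)\le P_1(u^{(Y)}(X)\le F(s))\le F(s)$, so $(P,P_1)$ is dominated.

The mass left on $\mu(x)$ is at least $1-h\eta\ge\eta$. When $q(x)>0$, every $C\in\mathcal I$ misses $\mu(x)$ or a witness. Therefore $P_1(Y\notin C\mid X=x)\ge\theta\eta(1-g(x))$ for all $x$. Apply Lemma A.1 with $D=0$ and let $\theta\to1$. This proves (3), and the bound on $\gamma^*(\alpha)$ follows by letting $n,m\to\infty$. ∎

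### A.3 Proof of Theorem 3.4

The first assertion follows from Theorem 3.1, Corollary 3.3 (i) and Lemma B.1.

For the second, use the construction of § A.2 with $\eta=1/G'(t_\alpha)<1/2$. Here $a=G(t_\alpha)-t_\alpha/\eta$, so
$$
\eta\big(1-a/\gamma_{\rm SP}(\alpha)\big)=\alpha .
$$
We may assume $t_1:=t_\alpha+\delta/2<1$. On $[t_1,\infty)$, the function $t-\eta(G(t)-a)$ is positive by Assumption 2. It is lower semicontinuous and tends to infinity, so it is bounded below there by some $\varepsilon_0>0$. Put $\varepsilon=\min(\varepsilon_0/2,\,1-2\eta)$.

Let $y(\cdot)$ be any measurable function with $u^{(y(x))}(x)\ge t_1$. Modify $P_1$ by moving conditional mass $\varepsilon$ from $\mu(x)$ to $y(x)$. The left side of (8) is unchanged for $t<t_1$. For $t_1\le t<1$, it is at most $t-\theta\varepsilon_0+\varepsilon\le t$. So the pair is still dominated, and $\mu(x)$ keeps mass at least $\eta$.

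Apply Lemma A.1 with $D(x,C)=\varepsilon\mathbf 1\{y(x)\notin C\}$ and let $\theta\to1$. This gives
$$
\frac\varepsilon m\,\mathbb E\,\#\{i\in\mathcal S:y(X_{n+i})\notin\mathcal C_{n+i}\}\le\alpha-\eta\Big(\mathbb P(|\mathcal S|\ge\gamma m)-\frac a\gamma\Big).
$$
Letting $n,m\to\infty$ and then $\gamma\uparrow\gamma_{\rm SP}(\alpha)$ shows that the left side tends to zero.

Put $B(x)=\{y:u^{(y)}(x)\ge t_1\}$. In regression, apply the above to the two endpoints of $B(x)$. In classification, apply it for each label $k$ to the function equal to $k$ if $k\in B(x)$, and to $\mu(x)$ otherwise. It follows that $B(X_{n+i})\subset\mathcal C_{n+i}$ for all but $o_P(m)$ selected examples. Finally, $\mathcal C^{t_\alpha+\delta}_{n+i}\subset B(X_{n+i})$ when $\Delta_n\le\delta/2$. ∎

### A.4 Proof of Theorem 4.2

**Part (i).** By assumption, $t<\alpha G^\sharp(t)$ for some $t$. By concavity, this inequality holds on an interval with right endpoint $t^\sharp_\alpha>0$. Hence there are mixtures with $T<\alpha\Gamma$ and $\Gamma$ arbitrarily close to $\gamma^\sharp(\alpha)$. By continuity of $T$ and $\Gamma$, their parameters and weights can be taken rational.

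The procedure sets aside $\lceil\sqrt n\rceil$ calibration scores and $\lceil\sqrt m\rceil$ test examples, and never selects the latter. These pilot data give empirical survival functions of the score and of $H$. Denote the first by $\widetilde F$, and the resulting plug-in estimates by $\widetilde T$ and $\widetilde\Gamma$. Let $\varepsilon=(n\wedge m)^{-1/8}$.

Among the rational mixtures with $\widetilde T+4\varepsilon\le\alpha\widetilde\Gamma$, choose one whose $\widetilde\Gamma$ is within $\varepsilon$ of the supremum. If there is none, select nothing. Otherwise, let $b$ be the corresponding mixture of the functions
$$
u\mapsto\mathrm{Leb}\{v\in[0,1]:u\le\widetilde F(\ell+\kappa v)+2\varepsilon\},\qquad u\ge0 .
$$
Its integral is $\tau=\widetilde T+2\varepsilon$. Run InfoLP with profile $f(z)=b(\tau z)$ on the remaining calibration scores and the remaining $m'$ test examples. Theorem 3.1, applied conditionally on the pilot data, shows that this procedure is robust.

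Under $P$, with probability tending to one, both pilot survival functions and the remaining $\widehat F$ are uniformly within $\varepsilon$ of their targets. On this event, $\ell+\kappa v<S_y(X_{n+i})$ implies $p_i^{(y)}\le\widetilde F(\ell+\kappa v)+2\varepsilon$. By (4), the chosen mixture of shift lotteries is then $\tau$-feasible for every example.

Let $N$ count the remaining examples for which $V_i$ is at most the mass of this lottery. Given the pilot data, $N$ is binomial with parameters $m'$ and $\Gamma$. With probability tending to one,
$$
N/m'\ge\Gamma-\varepsilon\ge\widetilde\Gamma-2\varepsilon\ge\tau/\alpha .
$$
Step 2 of Definition 3 then gives $|\mathcal S|\ge N$.

Finally, fix a rational mixture with values $T_0<\alpha\Gamma_0$. With probability tending to one it is among the candidates, and then $\widetilde\Gamma\ge\Gamma_0-2\varepsilon$. Since $m'/m\to1$, the procedure attains $\Gamma_0$. This proves (i).

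**Part (ii).** Write
$$
\Lambda^\sharp=\sup_t\{\eta G^\sharp(t)-t\}=\sup_{\ell,\kappa}\{\eta\Gamma(\ell,\kappa)-T(\ell,\kappa)\}\ge0 .
$$
The bound (3) is trivial if $\Lambda^\sharp\ge\eta$. Otherwise, fix $0<w<\eta-\Lambda^\sharp$. Let $\omega$ be the modulus of continuity of the distribution function of $H$, and choose $\varepsilon>0$ with
$$
w+\eta\,\omega(\varepsilon)<\eta-\Lambda^\sharp. \tag{9}
$$

*Step 1: a coupling.* For $u\in(0,w]$, define $Q_1(u)=Q_2(u)\ge0$ and $Q_3(u)$ by
$$
F(Q_1(u))=2u,\qquad \eta\,P(-2H\ge Q_3(u))=u .
$$
These functions are well defined because $w<\eta\le1/2$, and they are strictly decreasing. If $U$ is uniform on $(0,w)$, each $Q_k(U)$ has a nonincreasing density on its support. We claim that these three laws have a coupling $(Z_1,Z_2,Z_3)$ with $Z_1+Z_2+Z_3>0$ almost surely.

By Lemma B.2, it suffices to show that $M_1+M_2+M_3>\varepsilon$ whenever
$$
M_k=\frac1{\beta_0}\int_{\beta_k}^{\beta_k+\beta_0}Q_k,\qquad\beta_0>0,\quad\beta_1,\beta_2,\beta_3\ge0,\quad\sum_{k=0}^3\beta_k=w .
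$$
Suppose instead that the sum is at most $\varepsilon$. Each $M_k$ is at least $Q_k(w)$, so all three are finite. Put
$$
\ell_k=Q_k(\beta_k+\beta_0),\qquad\kappa=\sum_{k=1}^3(M_k-\ell_k)>0,\qquad\psi(z)=\min(1,z_+/\kappa),
$$
and $I_k=\int_0^w\psi(Q_k(u)-\ell_k)\,du$.

The integrand is at most one on $(0,\beta_k]$ and vanishes beyond $\beta_k+\beta_0$. Hence $I_k\le\beta_k+\beta_0(M_k-\ell_k)/\kappa$, and summing gives
$$
I_1+I_2+I_3\le w. \tag{10}
$$

We now bound this sum from below. Since $\ell_k\ge Q_k(w)$, a change of variables gives
$$
I_k=\tfrac12\mathbb E\,\psi(S_Y(X)-\ell_k)=\tfrac12T(\ell_k,\kappa)\quad(k=1,2),\qquad I_3=\eta\,\mathbb E\,\psi(-2H-\ell_3).
$$
Let $\ell=(\ell_1+\ell_2)/2\ge0$. As $F$ is convex on $[0,\infty)$, we have $I_1+I_2\ge T(\ell,\kappa)$. Moreover, $2\ell+\ell_3+\kappa\le\varepsilon$ and $\psi(\kappa-z)=1-\psi(z)$, so
$$
I_3\ge\eta\big(1-\mathbb E\,\psi(2H+\varepsilon-2\ell)\big)\ge\eta\big(1-\Gamma(\ell,\kappa)-\omega(\varepsilon)\big).
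$$
Thus $I_1+I_2+I_3\ge\eta-\Lambda^\sharp-\eta\omega(\varepsilon)$. This contradicts (9) and (10), and proves the claim.

*Step 2: the test law.* Let $A=\{x:-2H(x)\ge Q_3(w)\}$. This set has probability $w/\eta$, and given $X\in A$, the variable $-2H(X)$ has the law of $Z_3$.

Define $P_1$ with the covariate law of $P$ as follows. If $x\notin A$, set $Y=\mu(x)$. If $x\in A$, draw $(Z_1,Z_2)$ from its conditional law given $Z_3=-2H(x)$. Then let $Y$ equal
$$
\mu(x)-\sigma(x)Z_1,\qquad\mu(x)+\sigma(x)Z_2,\qquad\mu(x)
$$
with respective probabilities $\eta$, $\eta$ and $1-2\eta$.

For $s>0$, we have $P_1(S_Y(X)\ge s)=2w\,\mathbb P(Z_1\ge s)\le F(s)$, so $(P,P_1)$ is dominated. The first two points are at distance $\sigma(x)(Z_1+Z_2)>2\lambda$, so every informative interval misses one of them. Lemma A.1 therefore applies with $g=\mathbf 1_{A^c}$, $a=1-w/\eta$ and $D=0$. Letting $w\uparrow\eta-\Lambda^\sharp$ gives (3) with $\Lambda^\sharp$.

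*Step 3: the rates.* Let $d$ be the left derivative of $G^\sharp$ at $t^\sharp_\alpha$. It is a supergradient. Also $d<1/\alpha$, because $t<\alpha G^\sharp(t)$ just to the left of $t^\sharp_\alpha$.

If $d\ge2$, the choice $\eta=1/d$ gives $\Lambda^\sharp=(\eta-\alpha)\gamma^\sharp(\alpha)$. If $d<2$, the choice $\eta=1/2$ gives $\Lambda^\sharp\le\gamma^\sharp(\alpha)/2$. Conclude with $\gamma^*(\alpha)\le\Lambda^\sharp/(\eta-\alpha)$ and part (i). ∎

### A.5 Proof of Corollary 4.3

When $F$ is continuous, $q(X)=F(H)$. By Theorem 4.2 (i), $\gamma^*(\alpha)\ge\Gamma(\ell,\kappa)$ whenever $T(\ell,\kappa)<\alpha\Gamma(\ell,\kappa)$.

**(i)** Here $s>0$ and $\gamma_{\rm SP}(\alpha)=P(H>s)$. Let $d_S$ and $d_H$ be the two densities at $s$, and take $\ell=s-3\kappa/8$. As $\kappa\to0$,
$$
T=t_\alpha-d_S\kappa/8+o(\kappa),\qquad\Gamma=\gamma_{\rm SP}(\alpha)+d_H\kappa/8+o(\kappa).
$$
For small $\kappa$, we thus have $T<\alpha\Gamma$ and $\Gamma>\gamma_{\rm SP}(\alpha)$.

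**(ii)** With Laplace noise, $T=e^{-\ell}\chi(\kappa)$, where $\chi(z)=(1-e^{-z})/z$. Let $H$ be exponential with rate $\xi\in(3\alpha,1)$. Then $G(t)=t^\xi$ satisfies Assumption 2, and $\gamma_{\rm SP}(\rho\alpha)=(\rho\alpha)^{\xi/(1-\xi)}$. Also $\Gamma=e^{-\xi\ell}\chi(\xi\kappa/2)$, so
$$
T=\Gamma^{1/\xi}/r,\qquad r=\chi(\xi\kappa/2)^{1/\xi}/\chi(\kappa).
$$
As $\xi\to1$, we have $r\to2/(1+e^{-\kappa/2})$ and $\gamma_{\rm SP}(\rho\alpha)\to0$. Choose $\kappa$ large, then $\xi$ close to one. Then $r>\rho$, and some $\ell\ge0$ gives $\Gamma=\gamma_{\rm SP}(\rho\alpha)$. For this choice, $T=\rho\alpha\Gamma/r<\alpha\Gamma$.

**(iii)** If $\ell+\kappa/2\le L$, put $s=\ell+\kappa/4$. Then
$$
\Gamma=1-s/L,\qquad T=e^{-s}e^{\kappa/4}\chi(\kappa)\ge e^{-s}/\rho^* .
$$
Hence $\Gamma\le J(T)$, where $J(t)=1+\log(\rho^*t)/L$. Equality holds when $\kappa$ is the maximizer $\kappa^*\approx3.594$ in the definition of $\rho^*$.

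Let $\gamma_0=\gamma_{\rm SP}(\rho^*\alpha)$ and $t_0=\alpha\gamma_0$, so that $J(t_0)=\gamma_0$. The tangent to $J$ at $t_0$ has slope $1/(L\alpha\gamma_0)\in[2,1/\alpha)$ and intercept $\gamma_0-1/L>0$. All the above pairs $(T,\Gamma)$ lie on or below it.

So do the remaining pairs. If $\ell\ge L$, then $\Gamma=0$. Otherwise, with $\kappa'=2(L-\ell)<\kappa$,
$$
\Gamma(\ell,\kappa)=\frac{\kappa'}\kappa\,\Gamma(\ell,\kappa'),\qquad T(\ell,\kappa)\ge\frac{\kappa'}\kappa\,T(\ell,\kappa'),
$$
and the intercept is positive. Thus $G^\sharp$ is at most the tangent.

Finally, $s_0=-\log(\rho^*t_0)$ satisfies $s_0\ge\log(4/\rho^*)>\kappa^*/4$ and $L-s_0=L\gamma_0>1>\kappa^*/4$. For $s$ near $s_0$, the pair $(s-\kappa^*/4,\kappa^*)$ therefore has $\ell\ge0$ and $\ell+\kappa^*/2\le L$. Hence $G^\sharp\ge J$ near $t_0$.

It follows that $t^\sharp_\alpha=t_0$, that $\gamma^\sharp(\alpha)=\gamma_0$, and that $G^\sharp$ has the slope of the tangent at $t_0$. Since this slope is below $1/\alpha$, we have $T<\alpha\Gamma$ for $s$ slightly above $s_0$. Theorem 4.2 (ii) gives $\gamma^*(\alpha)=\gamma_0$. ∎

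### A.6 Proof of Theorem 5.1

By minimality of $h$, some pair $(A,z_0)$ needs exactly $h$ witnesses. They form a set $Z\not\ni z_0$ of size $h$. The set $B=Z\cup\{z_0\}$ is not in $\mathcal I$, while $B\setminus\{z\}\in\mathcal I$ for each $z\in Z$.

Let $X$ be uniform on $[0,1]$ and put $\pi(x)=\alpha+\delta(x-\gamma/2)$. Take $\delta>0$ small enough that $\alpha'/h<\pi<1/(h+1)$ on $[0,1]$. Given $X=x$, let each label in $Z$ have probability $\pi(x)$, and let $z_0$ have the remaining probability.

The oracle scores of $z_0$ are always below $h/(h+1)$, and all other scores are above it. So the reset does not change the $p$-values of the other labels. With or without it, a conformal set is informative exactly when it omits $Z$. This proves the last assertion.

Labels outside $B$ have $u^{(y)}(x)=0$. For $z\in Z$,
$$
u^{(z)}(x)=q(x)=h\int_0^x\pi=hx\big(\alpha+\delta(x-\gamma)/2\big).
$$
This function is increasing and strictly convex, and $G$ is its inverse, extended by one. Hence $G$ is concave.

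Since $q(x)>\alpha'x$ for $x>0$, we have $\gamma_{\rm SP}(\alpha')=0$. Since $q(x)\le h\alpha x$ exactly when $x\le\gamma$, we have $\gamma_{\rm SP}(h\alpha)=\gamma$. The slope of $G$ at $t_{h\alpha}=q(\gamma)$ is $1/(h\pi(\gamma))$, with $\alpha<\pi(\gamma)<1/(h+1)$. So Assumption 2 holds, and Corollary 3.3 gives $\gamma^*(\alpha)\le\gamma$.

Conversely, fix $x_0\in(0,\gamma)$ and choose $\varepsilon>0$ with $\tau:=\varepsilon+q(x_0)/h<\alpha x_0$. Let $b$ equal one on $[0,\varepsilon]$, $1/h$ on $(\varepsilon,q(x_0)+\varepsilon]$, and zero afterwards. Then $f(z)=b(\tau z)$ is a profile.

When $\Delta_n\le\varepsilon$, the uniform probability on the sets $B\setminus\{z\}$, $z\in Z$, is $\tau$-feasible for every example with $X_{n+i}\le x_0$. The number $N$ of such examples satisfies $N/m\to x_0>\tau/\alpha$. Hence InfoLP selects at least $N$ examples with probability tending to one. Let $x_0\uparrow\gamma$. ∎

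## B Auxiliary results

**Lemma B.1.** *Under $P$, InfoSP at level $\alpha\in(0,1)$ satisfies $|\mathcal S|/m\le\gamma_{\rm SP}(\alpha)+o_P(1)$. If $t_\alpha>0$ and $G$ has a derivative smaller than $1/\alpha$ at $t_\alpha$, then $|\mathcal S|/m\to\gamma_{\rm SP}(\alpha)$ in probability.*

*Proof.* By monotonicity of $\mathcal I$, the event $\mathcal C^t_{n+i}\in\mathcal I$ implies $q(X_{n+i})\le t+\Delta_n$, and it is implied by $q(X_{n+i})<t-\Delta_n$.

Let $\widehat G$ be the empirical distribution function of the $q(X_{n+i})$. The level $\hat t=\alpha|\mathcal S|/m$ satisfies $\hat t\le\alpha\widehat G(\hat t+\Delta_n)$. By the Glivenko–Cantelli theorem and upper semicontinuity of $G$, almost surely every limit point of $\hat t$ satisfies $t\le\alpha G(t)$. It is therefore at most $t_\alpha$.

Under the derivative condition, $t<\alpha G(t)$ for $t$ slightly below $t_\alpha$. With probability tending to one, $N=m\widehat G(t)$ then satisfies $\alpha N/m>t+\Delta_n$, so $|\mathcal S|\ge N$. Let $t\uparrow t_\alpha$. ∎

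**Lemma B.2** (Blanchet et al., 2020, Theorem 2 (ii) at quantile level zero). *Let $\nu_1,\nu_2,\nu_3$ be laws on $\mathbb R$, each supported on an interval on which it has a nonincreasing density. Let $\bar Q_k(u)$ be the $(1-u)$-quantile of $\nu_k$. Then*
$$
\sup_{Z_k\sim\nu_k}\operatorname{ess\,inf}(Z_1+Z_2+Z_3)=\inf_\beta\ \sum_{k=1}^3\frac1{\beta_0}\int_{\beta_k}^{\beta_k+\beta_0}\bar Q_k(u)\,du .
$$
*The supremum is over all couplings. The infimum is over $\beta_0\in(0,1)$ and $\beta_1,\beta_2,\beta_3\ge0$ with $\sum_{k=0}^3\beta_k=1$.*
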